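\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\tveta}{\widetilde{\bm{\eta}}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\clip}{clip}

\title{Label Noise: A Lower Bound from Unseen Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the minimax lower bound of Zhu, Zhang, Gangrade and Scott for multi-class, instance-dependent label noise. The noisy labels at each point are drawn from an urn filled by fair coin tosses, most of which the learner never sees. The second and fourth moments of a sum of signs then give the bound, with no likelihood ratio, divergence or testing inequality. One construction yields both the general and the zero-error versions, with better constants. It also supplies a cap without which the original finite-sample inequalities are false for very weak signal. We include a direct proof of the companion upper bound.
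\end{abstract}

\section{Introduction}

In learning with label noise, a classifier is trained on $n$ pairs $(X,\widetilde Y)$ and tested on a pair $(X,Y)$, where $Y\in\{1,\dots,K\}$ is the clean label and $\widetilde Y$ is a corrupted one. \citet{zhu2024} measure the damage through \emph{relative signal strength} (RSS). Their main theorem concerns problems whose RSS exceeds $\kappa$ outside a set of mass $\epsilon$. It says that every learning rule has worst-case excess risk at least
\begin{equation}\label{eq:informal}
\frac{K-1}{K}\,\epsilon+\Omega\left(\frac{1}{\kappa\sqrt n}\right).
\end{equation}
They also show that empirical risk minimization on the noisy labels nearly attains this bound.

The hard part of \eqref{eq:informal} is the second term. Such terms are usually obtained by showing that two slightly biased coins are difficult to tell apart. This work obtains it from fair coins alone. Fill an urn with $N$ independent uniform signs, and let the learner draw $m$ times with replacement. Write $S$ for the sum of all the signs, and $S'$ for the sum over the balls that were drawn. A guess $g\in\{\pm1\}$ for the next draw has excess risk $(|S|-gS)/(2N)$. The undrawn signs are independent of $g$, so
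\[
\E\big[\,|S|-gS\,\big]=\E|S|-\E[gS']\ \ge\ \tfrac13\sqrt N-\sqrt m .
\]
Taking $N=36m$ gives excess risk of order $1/\sqrt m$. The complete proof is this calculation together with a suitable choice of clean labels. An urn with one ball gives the zero-error version of the theorem.

\section{Literature review}

Irreducible error under instance-dependent noise comes from clean distributions that share one noisy distribution. \citet{im2023} use this idea for two classes, and \citet{zhu2024} use it for $K$ classes. \citet{zhu2026} prove a bound of the same kind for in-context learning. We keep the marginal distribution of \citet{zhu2024} and their treatment of the irreducible term.

For the term that depends on $n$, \citet{zhu2024} give two proofs, one for zero noisy Bayes risk and one for the general case. The latter computes the posterior law of a hidden bit, imports an exponential estimate from the proof of \citet[Theorem 14.5]{devroye1996}, and tunes two parameters under constraints. We know of no other published proof of their theorem. The standard shorter route in ordinary classification is Assouad's method \citep{massart2006,tsybakov2009}. It has three steps: a reduction to tests between neighboring problems, an inequality between testing error and a divergence, and an evaluation of that divergence for product measures. Our proof needs none of these, because it never compares two laws of the sample. Sharper constants than ours are available for ordinary binary classification \citep{audibert2009,kontorovich2019}.

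Closest to our argument is the proof of \citet[Lemma 84]{sridharan2012}, from joint work with Srebro. It samples from $2n$ randomly signed vectors and separates seen from unseen indices, to obtain lower bounds for convex learning in terms of Rademacher complexity. We borrow this device, which is a relative of the no-free-lunch argument. We also use the classical fourth moment proof of Khintchine's inequality; see \citet{berger1997}. Our contribution is a construction that makes these two ideas sufficient for label noise. A separate urn at each point keeps every realization inside the model class. A clipped margin handles every $\kappa>0$, and a clean posterior that is flat apart from one label handles every $K$.

\section{Problem statement}

\emph{Notation.} We write $[N]=\{1,\dots,N\}$. Features lie in $\mc X$ and labels in $[K]$, with $K\ge2$. The vector $\ve_y\in\mathbb R^K$ is the point mass at $y$, and $\bm u=(1/K,\dots,1/K)$. Logarithms are natural, and the usual measurability conditions are assumed.

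A label noise problem is a triple $(P_X,\veta,\tveta)$. Here $P_X$ is the law of $X$, and the probability vectors $\veta(x)$ and $\tveta(x)$ are the laws of $Y$ and $\widetilde Y$ given $X=x$. A classifier $f:\mc X\to[K]$ has clean risk $R(f)=\mathbb P(f(X)\ne Y)$ and noisy risk $\widetilde R(f)=\mathbb P(f(X)\ne\widetilde Y)$. These are minimized by the Bayes classifiers $f^*$ and $\tilde f^*$. A learning rule $\hat f$, which may be randomized, builds a classifier from $n$ i.i.d.\ pairs $(X_i,\widetilde Y_i)$.

Define the clean and noisy \emph{gaps} of label $j$ by
\[
G_j(x)=\max_i[\veta(x)]_i-[\veta(x)]_j,\qquad
\widetilde G_j(x)=\max_i[\tveta(x)]_i-[\tveta(x)]_j .
\]
Conditioning on $X$ gives
\begin{equation}\label{eq:excess}
R(f)-R(f^*)=\int G_{f(x)}(x)\,dP_X(x),
\end{equation}
and the same identity holds for the noisy quantities.

\section{Relative signal strength}

The definition and model classes in this section are those of \citet{zhu2024}.

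\begin{definition}[Relative Signal Strength]
The RSS at $x$ is $\mc M(x)=\min_{j\in[K]}\widetilde G_j(x)/G_j(x)$, where a ratio with denominator zero is $+\infty$. We put $\mc A_\kappa=\{x:\mc M(x)>\kappa\}$.
\end{definition}

All clean posteriors in our construction have the following form.

\begin{example}[One preferred label]\label{ex:spike}
For $y\in[K]$ and $\gamma\in[0,1]$, let $\vv(y,\gamma)=\gamma\ve_y+(1-\gamma)\bm u$. If $\veta(x)=\vv(y,\gamma)$, then
\[
G_j(x)=\gamma\,\ind{j\ne y},\qquad
\mc M(x)=\min_{j\ne y}\ \widetilde G_j(x)/\gamma .
\]
Thus every mistake costs exactly $\gamma$. The RSS is infinite when $\gamma=0$.
\end{example}

\subsection{Model classes}

The class $\Pi(\epsilon,\kappa)$ consists of the triples with $P_X(\mc A_\kappa)\ge1-\epsilon$. For $L>0$, its subclass $\Pi(\epsilon,\kappa,V,L)$ requires that $P_X$ be concentrated on $V+1$ points and that
\begin{equation}\label{eq:L}
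\int_{\mc A_\kappa}\Big(1-\max_i[\tveta(x)]_i\Big)\,dP_X(x)\le L\,P_X(\mc A_\kappa).
\end{equation}
The zero-error class $\Pi(\epsilon,\kappa,V,0)$ is defined with $\widetilde R(\tilde f^*)=0$ in place of \eqref{eq:L}. When these classes appear, $\mc X$ is assumed to have at least $V+1$ points.

\section{Upper and lower bounds}

\subsection{Minimax lower bound}

With $\epsilon$, $\kappa$ and $V$ fixed, denote the minimax excess risk by
\[
\mc R_n(L)=\inf_{\hat f}\ \sup_{\Pi(\epsilon,\kappa,V,L)}\E\big[R(\hat f)-R(f^*)\big].
\]
Any lower bound on $\mc R_n(L)$ also applies to the larger class $\Pi(\epsilon,\kappa)$.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $\epsilon\in[0,1]$ and $\kappa>0$, and let $V\ge2$ be an integer.
\begin{enumerate}
\item[(a)] If $L\in(0,1/2]$ and $n\ge (V-1)/(2L)$, then
\[
\mc R_n(L)\ge\frac{K-1}{K}\,\epsilon+(1-\epsilon)\min\left\{\frac{1}{42\kappa}\sqrt{\frac{(V-1)L}{2n}},\ \frac L6\right\}.
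\]
\item[(b)] If $n\ge V-1$, then
\[
\mc R_n(0)\ge\frac{K-1}{K}\,\epsilon+(1-\epsilon)\,\frac{V-1}{16n}\,\min\left\{\frac1\kappa,\ 1\right\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For every $\kappa>0$, the first entry of the minimum in (a) is the smaller one for large $n$. This gives \eqref{eq:informal}, which is Theorem 1 of \citet{zhu2024}. As in their formal statement, the implied constant is proportional to $1-\epsilon$.

\paragraph{Comparison with the finite-sample statements.}
In the appendix of \citet{zhu2024}, the second term of the general bound is $(1-\epsilon)\rho$, where
\[
\rho=\frac{e^{-7}}{\kappa}\sqrt{\frac{(V-1)L}{2n}},
\qquad\text{for }\ n\ge\frac{V-1}{2L}\max\left\{16,\frac1{(1-2L)^2}\right\}.
\]
Part (a) improves $e^{-7}$ to $1/42$, and implies their inequality whenever $\rho\le L/6$. Their condition on $n$ gives $\rho\le e^{-7}L/(4\kappa)$, so this covers their entire range of $n$ when $\kappa\ge1/700$. For smaller $\kappa$ it covers $n\ge18e^{-14}(V-1)/(\kappa^2L)$. Their zero-error term is $(1-\epsilon)(V-1)/(8e\kappa n)$, and part (b) implies that bound for all $\kappa\ge2/e$.

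Some restriction of this kind is unavoidable. Both inequalities are printed for all $\kappa>0$, but for $\epsilon<1$ their right sides tend to infinity as $\kappa\downarrow0$, while excess risk is at most one.\footnote{The original construction has a negative clean probability at $x_V$ when $\kappa<1$ and its slack parameter $\delta$ is small. Also, for $K\ge3$, the third label keeps its RSS below $2$ whatever the value of $\kappa$. The construction here avoids both problems.} The next result, proved in Appendix~\ref{app:cap}, shows that the caps in Theorem~\ref{thm:lower} cannot be raised by more than a constant factor.

\begin{proposition}[Saturation]\label{prop:cap}
If $\epsilon=0$, then $\mc R_n(L)\le L+(V+1)/(en)$ for all $\kappa>0$ and $L\ge0$.
\end{proposition}

This upper bound is at most $4L$ in the setting of (a), and at most $3(V-1)/(en)$ in the setting of (b).

\subsection{Upper bound}

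The companion result concerns noise ignorant empirical risk minimization (NI-ERM). Recall that the \emph{Natarajan dimension} of a class $\mc F$ is the largest $k$ for which there are points $x_1,\dots,x_k$ and two-element sets $B_1,\dots,B_k\subseteq[K]$ with
$B_1\times\dots\times B_k\subseteq\{(f(x_1),\dots,f(x_k)):f\in\mc F\}$.

\begin{theorem}[Upper Bound for NI-ERM]\label{thm:upper}
Fix $\epsilon\in[0,1]$, $\kappa>0$ and a triple in $\Pi(\epsilon,\kappa)$. Suppose that $\mc F$ contains $\tilde f^*$ and has Natarajan dimension $V$. If $\hat f$ minimizes $\sum_i\ind{f(X_i)\ne\widetilde Y_i}$ over $\mc F$, then
\[
\E\big[R(\hat f)-R(f^*)\big]\le\epsilon+\frac1\kappa\sqrt{\frac{2V\log(nK^2)}{n}} .
\]
\end{theorem}

This is Theorem 2 of \citet{zhu2024}, with a second term at least eight times smaller. The proof in Appendix~\ref{app:upper} works with expectations throughout, so it needs no Vapnik--Chervonenkis tail inequality. Its ingredients are standard and we claim no novelty for them. We include it so that both halves of the near-optimality of NI-ERM can be checked here.

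\section{Conclusions}

The minimax lower bound for label noise follows from one fact: a learner is independent of the labels it has not seen. A hidden clean label gives the irreducible term, urns with one ball give the $1/n$ term, and larger urns give the $1/\sqrt n$ term. A limitation is that the method does not give optimal constants, either in the rates or in the caps.

\appendix
\section{Appendix: proofs}

\subsection{Proof of lower bound: Theorem~\ref{thm:lower}}\label{app:lower}

Let $\clip(w)=\max\{-1,\min\{w,1\}\}$. This function is odd and $1$-Lipschitz.

\begin{lemma}[Unseen Signs]\label{lem:signs}
Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and put $W=N^{-1/2}\sum_k\sigma_k$ and $T=\clip(W)$. Let $\omega$ be independent of the signs. Suppose that $I\subseteq[N]$ is a function of $\omega$, and that $g\in\{\pm1\}$ is a function of $\omega$ and $(\sigma_k)_{k\in I}$. Then
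\[
\E|T|\ge\frac13\qquad\text{and}\qquad\E[gT]\le\sqrt{\frac{\E|I|}{N}} .
\]
\end{lemma}

\begin{proof}
The polynomial $\frac23w^2-\frac19w^4=1-(1-w^2/3)^2$ is at most $\min\{w^2,1\}\le|\clip(w)|$. Since $\E W^2=1$ and $\E W^4=3-2/N$, we get $\E|T|\ge\frac23-\frac13$.

Next write $W=A+B$, where $A$ collects the terms with $k\in I$. Given $\omega$ and $(\sigma_k)_{k\in I}$, the guess $g$ is fixed and $B$ is symmetric. Hence $\E[g\clip(B)]=0$, and
\[
\E[gT]=\E\big[g\,(\clip(A+B)-\clip(B))\big]\le\E|A|\le\sqrt{\E A^2}=\sqrt{\E|I|/N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $d=V-1$. Fix an integer $N\ge1$ and numbers $q,\lambda\in(0,1]$ with $\lambda\kappa\sqrt N<1$.

\medskip\noindent\emph{A random problem.}
Identify the labels $1$ and $2$ with the signs $+1$ and $-1$. For each $t\in[d]$, independently fill an urn with $N$ independent uniform signs, and define $W_t$ and $T_t$ from them as in Lemma~\ref{lem:signs}. Let $y_t$ be the majority label of urn $t$, with ties going to $1$. Let $J$ be uniform on $[K]$ and independent of the urns. On distinct points $x_0,\dots,x_V$, define a triple as follows.
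\begin{center}
\begin{tabular}{cccc}
\toprule
$x$ & $P_X(x)$ & $\tveta(x)$ & $\veta(x)$\\
\midrule
$x_0$ & $\epsilon$ & $\ve_1$ & $\vv(J,1)$\\
$x_t,\ t\in[d]$ & $(1-\epsilon)q/d$ & law of a uniform draw from urn $t$ & $\vv(y_t,\lambda|T_t|)$\\
$x_V$ & $(1-\epsilon)(1-q)$ & $\ve_1$ & $\vv(1,0)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\emph{Every realization is in the class.}
For $t\in[d]$, each label other than $y_t$ has noisy gap at least $|W_t|/\sqrt N$ at $x_t$, and clean gap $\lambda|T_t|\le\lambda|W_t|$. By Example~\ref{ex:spike}, $\mc M(x_t)\ge1/(\lambda\sqrt N)>\kappa$, including when $W_t=0$. Also $\mc M(x_V)=\infty$, so $P_X(\mc A_\kappa)\ge1-\epsilon$. The noisy Bayes risk is at most $(1-\epsilon)q/2$, and it is zero when $N=1$. The triple therefore lies in $\Pi(\epsilon,\kappa,V,q/2)$, and in $\Pi(\epsilon,\kappa,V,0)$ when $N=1$.

\medskip\noindent\emph{The average excess risk.}
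Fix a rule $\hat f$. Generate its sample from independent variables $X_i\sim P_X$ and $U_i\sim\mathrm{Uniform}[N]$, drawn independently of $J$ and the urns. If $X_i=x_t$ with $t\in[d]$, then $\widetilde Y_i$ is ball $U_i$ of urn $t$. Otherwise $\widetilde Y_i=1$. In this step, expectations include the randomness of the triple.

The sample does not involve $J$, so $\hat f(x_0)\ne J$ with probability $(K-1)/K$.

For $t\in[d]$, let $g_t=+1$ if $\hat f(x_t)=1$, and $g_t=-1$ otherwise. The clean gap of the prediction at $x_t$ is
\[
\lambda|T_t|\,\ind{\hat f(x_t)\ne y_t}\ \ge\ \frac\lambda2\big(|T_t|-g_tT_t\big),
\]
because the right side vanishes when $\hat f(x_t)=y_t$ and never exceeds $\lambda|T_t|$. The sample reads urn $t$ only at the positions $I_t=\{U_i:X_i=x_t\}$, and $\E|I_t|\le nq/d$. Apply Lemma~\ref{lem:signs} to this urn, with $\omega$ consisting of all the $(X_i,U_i)$, the other urns, and the internal randomness of $\hat f$. Summing over the points in \eqref{eq:excess} gives
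\begin{equation}\label{eq:master}
\E\big[R(\hat f)-R(f^*)\big]\ \ge\ \frac{K-1}{K}\,\epsilon+(1-\epsilon)\,\frac{q\lambda}{2}\left(\E|T_1|-\sqrt{\frac{nq}{dN}}\right).
\end{equation}
For some realization of the triple, the expected excess risk is at least this average.

\medskip\noindent\emph{Part (a).}
Take $q=2L$, so that $m:=nq/d\ge1$. Take $N=\lceil36m\rceil$ and $\lambda=\min\{1/(7\kappa\sqrt m),1\}$. These are admissible because $N<49m$. The bracket in \eqref{eq:master} is at least $\frac13-\frac16$, so the second term is at least $(1-\epsilon)L\lambda/6$. Since $L/\sqrt m=\sqrt{dL/(2n)}$, this is the claim.

\medskip\noindent\emph{Part (b).}
Take $N=1$ and $q=d/(4n)$. Then $|T_1|=1$, the bracket equals $\frac12$, and the second term equals $(1-\epsilon)\lambda d/(16n)$. Let $\lambda\uparrow\min\{1/\kappa,1\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cap}}\label{app:cap}

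\begin{proof}
Let $\hat f(x)$ be the first noisy label observed at $x$, or $1$ if there is none. Consider a point $x$ of mass $p>0$. Since $\epsilon=0$, it lies in $\mc A_\kappa$, so the label $\tilde f^*(x)$ has clean gap zero. The expected clean gap of $\hat f(x)$ is therefore at most
\[
\mathbb P\big(\hat f(x)\ne\tilde f^*(x)\big)\le1-\max_i[\tveta(x)]_i+(1-p)^n .
\]
Multiply by $p$ and sum over the at most $V+1$ such points, using \eqref{eq:L} and $p(1-p)^n\le pe^{-np}\le1/(en)$.
\end{proof}

\subsection{Proof of upper bound: Theorem~\ref{thm:upper}}\label{app:upper}

The following count is due to \citet{natarajan1989}; see also \citet{haussler1995}. We prove it by the induction that \citet{pajor1985} used for two labels.

\begin{lemma}\label{lem:count}
A class of Natarajan dimension $V$ induces at most $\big(1+m\binom K2\big)^V$ labelings of $m$ points.
\end{lemma}

\begin{proof}
A \emph{box} is a set $I\subseteq[m]$ together with a two-element set $B_i\subseteq[K]$ for each $i\in I$. Say that $H\subseteq[K]^m$ \emph{covers} the box if the projection of $H$ to $I$ contains $\prod_{i\in I}B_i$.

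We claim that $H$ covers at least $|H|$ boxes. For $m=0$ this holds because a nonempty $H$ covers the box with $I=\emptyset$. For $m\ge1$, split $H$ by its last coordinate into $H_1,\dots,H_K\subseteq[K]^{m-1}$. Suppose that a box is covered by exactly $r\ge1$ of these parts. Then $H$ covers that box, and also its $\binom r2$ extensions to coordinate $m$ by a pair of the corresponding labels. Different boxes have different extensions, and $1+\binom r2\ge r$. By induction, $H$ covers at least $\sum_j|H_j|=|H|$ boxes.

If $H$ is the set of induced labelings, every covered box has $|I|\le V$. There are at most $\big(1+m\binom K2\big)^V$ such boxes.
\end{proof}

The remaining steps are symmetrization \citep{vapnik1971} and the exponential bound for a finite maximum \citep{massart2000}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The definition of RSS gives $G_j(x)\le\ind{x\notin\mc A_\kappa}+\widetilde G_j(x)/\kappa$ for all $j$ and $x$. By \eqref{eq:excess},
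\begin{equation}\label{eq:transfer}
R(\hat f)-R(f^*)\le\epsilon+\frac1\kappa\big(\widetilde R(\hat f)-\widetilde R(\tilde f^*)\big).
\end{equation}
Put $\ell_i(f)=\ind{f(X_i)\ne\widetilde Y_i}$, and define $\ell_i'(f)$ in the same way from an independent copy of the sample. Since $\sum_i\ell_i(\hat f)\le\sum_i\ell_i(\tilde f^*)$,
\[
n\,\E\big[\widetilde R(\hat f)-\widetilde R(\tilde f^*)\big]
\le\E\max_{f\in\mc F}\sum_i\big(\ell_i'(f)-\ell_i(f)\big)
=\E\max_{f\in\mc F}\sum_i\sigma_i\big(\ell_i'(f)-\ell_i(f)\big).
\]
Here the $\sigma_i$ are independent uniform signs. The equality holds because exchanging an observation with its copy preserves the joint law.

Now condition on both samples. By Lemma~\ref{lem:count} with $m\le2n$, the vector $a=(\ell_i'(f)-\ell_i(f))_{i}\in[-1,1]^n$ takes at most $D=(nK^2)^V$ values. For $s>0$, Jensen's inequality and $\cosh s\le e^{s^2/2}$ give
\[
\E\max_a\sum_i\sigma_ia_i\le\frac1s\log\sum_a\prod_i\cosh(sa_i)\le\frac{\log D}{s}+\frac{ns}{2}.
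\]
The infimum over $s$ is $\sqrt{2n\log D}$. Divide by $n$ and substitute into the expectation of \eqref{eq:transfer}.
\end{proof}

\end{document}
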